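# Learning Multi-Attribute Differential Graphs without Eigenvalue, Irrepresentability or Amplitude Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential graph of two Gaussian graphical models records where their precision matrices differ. Direct estimators allow both matrices to be dense, but their guarantees depend on the conditioning of the two models and, for support recovery, on irrepresentability or minimum amplitude conditions. We show that none of these conditions is needed. Suppose that the changes touch $k$ of $p$ nodes, each carrying a fixed number of attributes. For every pair of positive definite precision matrices, $n$ samples suffice to estimate all entries of the difference with scale-free error of order $\sqrt{\ln p/n}+k\ln p/n$. The resulting graph has no false edges and contains every edge above this level. For $k\le p^{1/2-\gamma}$ this rate cannot be improved, even if one model is known. We attain it in polynomial time for a class that includes all Laplacian, attractive and walk-summable models, at any condition number, and all well-conditioned models. In contrast, the D-trace loss with a lasso, SCAD or log-sum penalty can fail at any sample size on two Laplacians that differ in one edge weight.

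## I. Introduction

A multi-attribute Gaussian graphical model attaches $m$ jointly Gaussian variables to each of $p$ nodes. Two nodes are conditionally independent given the others exactly when the corresponding $m\times m$ block of the precision matrix vanishes [3]. To compare two populations, we observe independent samples of $x\sim N(0,\Omega_x^{-1})$ and $y\sim N(0,\Omega_y^{-1})$ and seek

$$\Delta=\Omega_y-\Omega_x,\qquad \mathcal E_\Delta=\{\{i,j\}:\Delta^{(ij)}\neq0\}.$$

Here $\Delta^{(ij)}$ is the block of nodes $i$ and $j$, and loops $i=j$ are allowed.

The hope behind direct estimation of $\Delta$ is that the cost should depend on what changed, however complicated the unchanged part may be. This paper proves that it does.

Let $U$ be the set of nodes that meet an edge of $\mathcal E_\Delta$, and let $k\ge1$ be a known upper bound on $|U|$. A differential graph with $s$ edges has $|U|\le2s$. As in single-graph estimation [10], we measure edges on the scale of partial correlations. With $\bar\Omega=\Omega_x+\Omega_y$, the *strength* of $\{i,j\}$ is

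$$\kappa_{ij}=\max_{\alpha,\beta}\frac{|\Delta_{\alpha\beta}|}{\sqrt{\bar\Omega_{\alpha\alpha}\bar\Omega_{\beta\beta}}},$$

where $\alpha$ and $\beta$ range over the variables of nodes $i$ and $j$, respectively.

### A. Related Work

Direct estimators based on a Dantzig selector and on the D-trace loss appear in [4] and [5], [6]. Tugnait treats multi-attribute data with the group lasso [2] and with log-sum and SCAD penalties [1].

Two remarks in [1] led to the present work. First, its theory needs irrepresentability, whereas that of Xu and Gu [6] needs a minimum amplitude. Second, methods for learning one Laplacian do not transfer to differential graphs, since a difference of Laplacians has no sign structure.

Zhao, Ma and Kolar [7] derive a minimax rate for differential networks under additional conditions on the two models. Cho, Kley and Li [8] give inference for sparse differences of dense regression vectors, assuming an approximately sparse inverse covariance. Differences of Laplacians are studied under another observation model in [9]. All guarantees known to us for dense models depend on eigenvalues or related norms of the covariances.

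For one *sparse* model of degree $D$ and minimum strength $\kappa$, Misra, Vuffray and Lokhov [10] remove the dependence on conditioning by exhaustive search, using $O(D\kappa^{-2}\ln p)$ samples. Kelner, Koehler, Meka and Moitra [11] remove it in polynomial time for attractive and walk-summable models. Both learn the neighborhood of each node, which is not possible in our dense setting. Ren, Sun, Zhang and Zhou [12] obtain the entrywise rate $\sqrt{\ln p/n}+D\ln p/n$ for one sparse, well-conditioned model. Our lower bound adapts their argument.

We also use the following earlier ideas.

- Outside the changed nodes, the two populations share a conditional distribution [13].
- Our estimator is a difference of two de-sparsified forms [14], built from approximate inverse columns as in [15].
- Its first stage is a variant of the $p$-norm adaptive filter [16]. Online learning is used to control population residuals in [17].
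- Its second stage is a greedy replacement method [18] that adds small groups of nodes. Its analysis uses factor width [19] and the trace argument behind Foster's theorem [20]. Enlarged dictionaries for ill-conditioned regression are studied in [21].

### B. Our Contributions

Theorem 1 gives simultaneous error bars for all entries of $\Delta$, and a graph without false edges, assuming only $|U|\le k$. Theorem 2 gives the same rate in polynomial time for the classes named in the abstract. Theorem 3 shows that the rate is optimal. Thus an unknown, dense and arbitrarily ill-conditioned background costs only a constant factor relative to a known one.

Two ingredients make this possible. The first is an exact identity: two inconsistent estimates of $\Omega_x$ and $\Omega_y$ have almost the same bias if their columns differ sparsely and have small local residuals. The second is an algorithm that makes these *population* residuals small for any covariance, without estimating the precision matrix.

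### C. Outline and Notation

Sec. II presents the identity and Sec. III the estimator. Sec. IV states the guarantees, and Sec. V gives two examples. All proofs are in the appendices.

We write $P=\Omega_x^{-1}$, $Q=\Omega_y^{-1}$ and $d=mp$, and assume $p\ge3$. Greek subscripts index variables, $e_\alpha$ is a coordinate vector, and supports are sets of nodes. For $H\succeq0$, let $\|u\|_H^2=u^\top Hu$. For a node set $B$, $H_B$ is the corresponding principal submatrix, and $H_B^{-1}$ is its inverse, padded with zeros when necessary. Put

$$\langle z,z'\rangle_{H,B}=z^\top H_B^{-1}z',\qquad |z|_{H,B}^2=\langle z,z\rangle_{H,B}.$$

Equivalently, $|z|_{H,B}=\max\{a^\top z:\operatorname{supp}a\subseteq B,\ \|a\|_H\le1\}$. Hence $|z|_{H,B}$ is nondecreasing in $B$, and $|Hu|_{H,B}\le\|u\|_H$. For $D\subseteq B$ and $\Theta=H_B^{-1}$, block inversion gives

$$H_B^{-1}-H_D^{-1}=\Theta\,\Theta_{B\setminus D}^{-1}\,\Theta. \tag{1}$$

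We fix a confidence exponent $\tau\ge1$. The letter $C$ denotes constants that depend only on $\tau$ and may change between occurrences.

## II. Coupled Quadratic Losses

Column $\alpha$ of $\Omega_x$ minimizes $\|u\|_P^2-2e_\alpha^\top u$, and column $\alpha$ of $\Omega_y$ minimizes $\|v\|_Q^2-2e_\alpha^\top v$. Take any candidates $u_\alpha,v_\alpha$, with residuals

$$z_\alpha=Pu_\alpha-e_\alpha,\qquad w_\alpha=Qv_\alpha-e_\alpha,$$

and define

$$\Phi_{\alpha\beta}(P,Q)=e_\alpha^\top(v_\beta-u_\beta)+e_\beta^\top(v_\alpha-u_\alpha)-v_\alpha^\top Qv_\beta+u_\alpha^\top Pu_\beta .$$

Expanding the residuals gives

$$\Phi_{\alpha\beta}(P,Q)-\Delta_{\alpha\beta}=z_\alpha^\top\Omega_xz_\beta-w_\alpha^\top\Omega_yw_\beta.$$

For dense models we cannot make the two terms on the right small, but we can make them cancel.

**Lemma 1.** Let $B\supseteq U$, and let $u-v$ and $u'-v'$ be supported on $B$. For any vectors $c,c'$, put $z=Pu-c$, $w=Qv-c$, $z'=Pu'-c'$ and $w'=Qv'-c'$. Then

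$$z^\top\Omega_xz'-\langle z,z'\rangle_{P,B}=w^\top\Omega_yw'-\langle w,w'\rangle_{Q,B}.$$

Consequently, if $B$ contains $U$ and the supports of $v_\alpha-u_\alpha$ and $v_\beta-u_\beta$, then

$$\Phi_{\alpha\beta}(P,Q)-\Delta_{\alpha\beta}=\langle z_\alpha,z_\beta\rangle_{P,B}-\langle w_\alpha,w_\beta\rangle_{Q,B}. \tag{2}$$

This bias is quadratic in the residuals and involves only the nodes in $B$. Each residual is measured with its own covariance, so $P$ and $Q$ never have to be compared.

The following property will be needed only for computation.

**Definition.** A covariance $\Sigma$ is *$(r,K)$-local*, where $1\le r\le p$ and $K\ge1$, if for every node set $B$ there are finitely many vectors $a_l$, each supported on at most $r$ nodes of $B$, such that

$$\Sigma_B^{-1}\preceq\sum_l a_la_l^\top\preceq K\,\Sigma_B^{-1}. \tag{3}$$

The algorithms use $r$ and $K$, but not the vectors $a_l$.

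## III. Optimization

Given $n_x$ and $n_y$ observations, let $n=\lfloor\min(n_x,n_y)/3\rfloor$ and take three disjoint batches of size $n$ from each population. The first batches give sample covariances $\hat P,\hat Q$, and the third give $\tilde P,\tilde Q$. The second batch from the $x$ population is $x_1,\dots,x_n$.

The estimator has a group size $r$ and a support budget $N$. There are two versions.

- *Exhaustive version:* $N=k+1$ and $r=\min(p,4N)$.
- *Swap version,* for $(r,K)$-local models: $N=\lceil432\,r^2K^2m(k+1)\rceil$.

Unless stated otherwise, $T$ ranges over all sets of $r$ nodes. Set

$$q=\lceil r\ln p+(\tau+3)\ln d\rceil,\qquad\Lambda=rm+q.$$

### A. The Dense Part

For $b>0$, define

$$\psi_b(z)=\Big(b^q+\sum_T|z|_{\hat P,T}^{2q}\Big)^{1/q},\qquad\nabla\psi_b(z)=2\sum_T\Big(\frac{|z|^2_{\hat P,T}}{\psi_b(z)}\Big)^{q-1}\hat P_T^{-1}z .$$

Let $C_1\ge1$ be the absolute constant of Lemma 3 in Appendix A.

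**Algorithm 1** (run for each variable $\alpha$).

1. Set $b=C_1\Lambda^2\max_T|e_\alpha|^2_{\hat P,T}$ and $G_0=0$.
2. For $t=1,\dots,n$, compute
$$u^{(t)}=\frac{\nabla\psi_b(G_{t-1})}{8C_1\Lambda},\qquad G_t=G_{t-1}+e_\alpha-x_tx_t^\top u^{(t)}.$$
3. Return $u_\alpha=n^{-1}\sum_tu^{(t)}$.

Each $u^{(t)}$ is chosen before $x_t$ is seen. This is what lets us control the population residual required in (2).

### B. The Sparse Correction

For each $\alpha$, let

$$f(\delta)=\|u_\alpha+\delta\|_{\hat Q}^2-2e_\alpha^\top(u_\alpha+\delta).$$

Let $\delta_D$ minimize $f$ over vectors supported on $D$, and put $F(D)=f(\delta_D)$. The exhaustive version minimizes $F(D)$ over $|D|\le N$. The swap version chooses $D$ as follows.

**Algorithm 2.**

1. Set $D=\emptyset$, $g_0=F(\emptyset)-\min_TF(T)$ and $J=\lceil N\ln(2+n\hat Q_{\alpha\alpha}g_0)\rceil$.
2. Repeat $J$ times:
   - Choose $T$ to minimize $F(D\cup T)$, and put $D'=D\cup T$.
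   - While $|D'|>N$, delete from $D'$ the node whose removal increases $F$ least.
   - If $F(D')<F(D)$, replace $D$ by $D'$.

In both versions, call the chosen set $D_\alpha$ and put $v_\alpha=u_\alpha+\delta_{D_\alpha}$.

### C. Edge Selection and Computational Complexity

The estimate and its error scales are

$$\hat\Delta_{\alpha\beta}=\Phi_{\alpha\beta}(\tilde P,\tilde Q),\qquad\hat\omega_\alpha=\|u_\alpha\|^2_{\tilde P}+\|v_\alpha\|^2_{\tilde Q}+\frac n\Lambda\max_T|\tilde Pu_\alpha-e_\alpha|^2_{\hat P,T}.$$

With $\varepsilon_n$ as in Sec. IV, we put $\{i,j\}$ in $\hat{\mathcal E}$ if $|\hat\Delta_{\alpha\beta}|>\varepsilon_n\sqrt{\hat\omega_\alpha\hat\omega_\beta}$ for some entry of block $(i,j)$.

Each evaluation of $F$ solves one linear system. The swap version therefore uses a number of real arithmetic operations and root extractions that is polynomial in $n$, $m$, $p^r$ and $J$.

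## IV. Theoretical Analysis

**Theorem 1.** There is a constant $C_0$, depending only on $\tau$, with the following property. Let $\Omega_x,\Omega_y$ be any positive definite matrices with $|U|\le k$. Put

$$\zeta_n=\frac{k(m+\ln p)}n,\qquad\varepsilon_n=C_0\Big(\sqrt{\frac{\ln d}n}+\zeta_n\Big).$$

If $\zeta_n\le1/C_0$, then with probability at least $1-d^{-\tau}$ the exhaustive version satisfies:

(i) $|\hat\Delta_{\alpha\beta}-\Delta_{\alpha\beta}|\le\varepsilon_n\sqrt{\hat\omega_\alpha\hat\omega_\beta}$ and $\hat\omega_\alpha\le C_0\bar\Omega_{\alpha\alpha}$ for all $\alpha,\beta$.

(ii) $\hat{\mathcal E}\subseteq\mathcal E_\Delta$.

(iii) $\hat{\mathcal E}$ contains every edge with $\kappa_{ij}>2C_0\varepsilon_n$.

The proof is in Appendix A.

*Remark 1 (Sample size).* For fixed $m$, a sample size of order

$$\big(\kappa^{-2}+k\kappa^{-1}\big)\ln p \tag{4}$$

suffices to find all edges of strength at least $\kappa$, with no false edges. Arbitrarily weak edges may also be present. If there are none, recovery is exact.

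For comparison, suppose the precision matrices have bounded diagonals. Theorem 1 of [1] then needs irrepresentability and at least order $s^2\kappa^{-2}\ln p$ samples, with constants that depend on the covariances. □

**Theorem 2.** Suppose that $P$ and $Q$ are $(r,K)$-local and $|U|\le k$. Then Theorem 1 holds for the swap version, with

$$\zeta_n=r^3K^3m^2\,\frac{k(m+\ln p)}n .$$

On the same event $J\le CN\ln(n\chi)$, where $\chi=\|P+Q\|\,\|\bar\Omega\|$. Thus, for fixed $r$, the number of operations is polynomial in $n$, $m$, $p$ and $\ln\chi$.

The condition number $\chi$ enters only the running time, and only logarithmically. The next result shows how broad the hypothesis is.

**Proposition 1.** Let $\Sigma=\Omega^{-1}$.

(a) If $\Sigma$ has condition number at most $K$, it is $(1,K)$-local.

(b) $\Sigma$ is $(2,1)$-local if $\Omega$ is block diagonally dominant, meaning $\Omega^{(ii)}\succeq\sum_{j\ne i}\|\Omega^{(ij)}\|\,I$ for every $i$.

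(c) $\Sigma$ is $(2,1)$-local if $\Omega$ is walk-summable [22], meaning that after scaling to unit diagonal, the entrywise absolute value of $I-\Omega$ has spectral radius below one. This includes every attractive model, that is, every $\Omega$ with nonpositive off-diagonal entries.

(d) Locality is preserved by invertible linear transformations within nodes and by marginalizing out nodes. If $\Sigma$ is $(r,K)$-local and $\Sigma\preceq\Sigma'\preceq K'\Sigma$, then $\Sigma'$ is $(r,KK')$-local.

(e) If $\Sigma$ is $(r,K)$-local, then $\Sigma+gg^\top$ is $(\min(p,2r),K)$-local for every vector $g$.

Theorem 2 and Proposition 1 are proved in Appendix B. By (e), any fixed number of arbitrarily strong latent factors is allowed. In cases (a) and (c) one may also treat each variable as a node. This replaces the factor $m^2k(m+\ln p)$ in Theorem 2 by one of order $mk\ln d$.

A *grounded Laplacian* is a positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums.

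**Theorem 3.** Fix $0<\gamma<1/2$. There are $c_\gamma>0$ and $p_\gamma$ such that the following holds whenever $p\ge p_\gamma$, $3\le k\le p^{1/2-\gamma}$ and $m,n\ge1$. There are a grounded Laplacian $\Omega_x$ and a finite family $\mathcal F$ of grounded Laplacians such that:

(i) Each $\Omega_y\in\mathcal F$ gives $|U|\le k$ and an edge of strength at least
$$\kappa_n=c_\gamma\min\Big\{1,\ \sqrt{\frac{\ln p}n}+\frac{k\ln p}n\Big\}.$$

(ii) For every test of $\Omega_y=\Omega_x$ against $\Omega_y\in\mathcal F$ from $n$ samples of $y$, the type I error and the largest type II error sum to at least $3/4$.

Hence, even when $\Omega_x$ is known, no procedure can, with probability $2/3$ for every such pair, avoid false edges and find all edges of strength at least $\kappa_n$. The same is true of estimating all entries within $(\kappa_n/3)\sqrt{\bar\Omega_{\alpha\alpha}\bar\Omega_{\beta\beta}}$.

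The proof is in Appendix C.

*Remark 2 (Scope of optimality).* In this range of $k$, Theorem 1 is optimal up to constants when $m=O(\ln p)$. Theorem 2 is optimal for fixed $m$, $r\ge2$ and $K$. We do not claim optimal dependence on larger $m$. We also do not claim that (4) is necessary when every edge is promised to be strong. □

*Remark 3 (Computation without locality).* Take $P=I$ and $Q=I-\beta ww^\top$, where $w$ is a flat $k$-sparse unit vector and $\beta$ is close to one. The changed edges then have constant strength. Kelner et al. [23] give low-degree evidence that efficient algorithms need about $k^2$ samples to detect this change. If that prediction is right, the rate of Theorem 1 cannot be attained in polynomial time for all pairs. □

## V. Examples

Both examples are analytical and have $m=1$.

### A. Changes in a Weighted Network

Let $L_x,L_y$ be the Laplacians of any two connected weighted graphs on $p\ge4$ nodes. Observe $x\sim N(0,L_x^\dagger)$ and $y\sim N(0,L_y^\dagger)$.

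For a reference node $o$, the vector $(x_i-x_o)_{i\ne o}$ has as its precision matrix $L_x$ with row and column $o$ deleted, and likewise for $y$. Theorem 2 applies with $r=2$ and $K=1$. Three choices of $o$ cover all pairs of nodes.

Thus, if the changed weights touch at most $k$ nodes and $n\ge Ck\ln p$, then with high probability every weight change is estimated in polynomial time to within

$$C\Big(\sqrt{\frac{\ln p}n}+\frac{k\ln p}n\Big)\sqrt{\deg(i)\deg(j)}.$$

Here $\deg(i)$ is the sum of the two weighted degrees of $i$. Weights may increase or decrease, and no assumption is made on hubs, density or spectral gaps.

### B. Failure of the Penalized D-Trace Loss

For full-sample covariances $\hat\Sigma_x,\hat\Sigma_y$, the objective of [1] is

$$\tfrac12\operatorname{tr}(\hat\Sigma_xZ\hat\Sigma_yZ^\top)-\operatorname{tr}\big(Z(\hat\Sigma_x-\hat\Sigma_y)\big)+\sum_{i,j}\rho_\lambda(|Z_{ij}|). \tag{5}$$

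Here $\rho_\lambda$ is the lasso, SCAD or log-sum penalty, with $\rho'_\lambda(0+)=\lambda$ and with its shape parameter fixed.

We consider stationary points, because for $n_x<p$ the non-convex versions have no global minimizer. Indeed, take $0\ne a\in\ker\hat\Sigma_x$ and $Z=-t\,aa^\top$. The loss is $-t\,a^\top\hat\Sigma_ya$, which is almost surely negative, while the penalty is $O(\ln t)$.

**Proposition 2.** Fix $p\ge5$ and $n_x,n_y\ge2$. Let $P=I+\theta\mathbf 1\mathbf 1^\top$ and $\Delta=gg^\top$, where $g=e_1-e_2$. Both precision matrices are grounded Laplacians, and $\kappa_{12}\ge1/3$. As $\theta\to\infty$, with probability tending to one there is no $\lambda>0$ for which (5) has a stationary point with the sign pattern of $\Delta$.

The proof is in Appendix C. On this example, Theorem 2 recovers the support and signs from $O(\ln p)$ samples, uniformly in $\theta$.

## VI. Conclusions

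We determined the entrywise rate for a Gaussian differential graph on $k$ changed nodes, with no assumption on the individual models. It equals the rate available when one model is known. For Laplacian, walk-summable and well-conditioned models it is attained in polynomial time. The constants are conservative, and we have not evaluated the method numerically. The best dependence on a growing number of attributes remains open.

## Appendix A: Technical Lemmas and Proof of Theorem 1

*Proof of Lemma 1.* Let $R$ be the complement of $B$. By (1), the left side is $(\Omega_xz)^\top(\Omega_x)_R^{-1}(\Omega_xz')$, and the right side has the same form with $\Omega_y,w,w'$. The rows of $\Omega_x$ and $\Omega_y$ indexed by $R$ agree. Hence $(\Omega_x)_R=(\Omega_y)_R$, and $\Omega_xz=u-\Omega_xc$ agrees on $R$ with $\Omega_yw=v-\Omega_yc$. The same holds for the primed vectors. ∎

**Lemma 2** (from [24, Theorem 6.1]). Let $\hat\Sigma$ be the sample covariance of $n$ independent $N(0,\Sigma)$ vectors. Let $V$ be a fixed subspace of dimension at most $j$, and let $\ell>0$ satisfy $j+\ell\le n$. With probability at least $1-2e^{-\ell}$,

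$$|a^\top(\hat\Sigma-\Sigma)a'|\le C\sqrt{(j+\ell)/n}\;\|a\|_\Sigma\|a'\|_\Sigma\quad\text{for all }a,a'\in V.$$

In Lemmas 3 and 4, $\hat P$ is fixed and satisfies $\frac12P_T\preceq\hat P_T\preceq\frac32P_T$ for all $T$. We abbreviate $|z|_{\hat P,T}$ to $|z|_T$.

There are at most $e^q$ sets $T$. Hölder's inequality and the bound $\|\hat P_T^{-1}z\|_P^2\le2|z|_T^2$ therefore give

$$\sum_T|z|_T^{2(q-1)}\le e\,\psi_b(z)^{q-1},\qquad\|\nabla\psi_b(z)\|_P\le8\sqrt{\psi_b(z)}. \tag{6}$$

**Lemma 3.** There is an absolute constant $C_1\ge1$ with the following property. Let $z,c,u$ be fixed vectors, let $x\sim N(0,P)$, and put $\xi=c-xx^\top u$. If $\sigma\ge\max\{\|u\|_P,\max_T|c|_T\}$ and $C_1\Lambda^2\sigma^2\le\psi_b(z)$, then

$$\|\psi_b(z+\xi)\|_{L^q}\le\psi_b(z)+\nabla\psi_b(z)^\top(c-Pu)+C_1\Lambda\sigma^2 .$$

*Proof.* Constants in this proof are absolute and do not depend on $C_1$. Write $\psi=\psi_b(z)$, $A_T=|z|_T^2$ and $\bar A_T=\max(A_T,\psi/e)$. Then $|z+\xi|_T^2=A_T+Y_T$, where

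$$Y_T=2z^\top\hat P_T^{-1}\xi+|\xi|_T^2.$$

The Gaussian variables $z^\top\hat P_T^{-1}x$ and $x^\top u$ have variances at most $2\psi$ and $\sigma^2$. Also, $|x|_T^2$ is at most twice a $\chi^2_{rm}$ variable. By Cauchy–Schwarz, for $1\le j\le q$,

$$\|z^\top\hat P_T^{-1}\xi\|_{L^j}\le Cj\sigma\sqrt\psi,\qquad\big\||\xi|_T^2\big\|_{L^j}\le Cj(rm+j)\sigma^2\le Cj\Lambda\sigma^2 .$$

Since $\Lambda\sigma\le\sqrt\psi$, it follows that $\|Y_T\|_{L^j}\le Cj\sigma\bar A_T^{1/2}$. Using $\binom qj\le(eq/j)^j$,

$$\sum_{j=2}^q\binom qjA_T^{q-j}\,E|Y_T|^j\le\bar A_T^q\sum_{j\ge2}\Big(\frac{Cq\sigma}{\bar A_T^{1/2}}\Big)^j\le Cq^2\sigma^2\bar A_T^{q-1}.$$

The last step holds because the ratio of the series is at most $1/2$ when $C_1$ is large.

Moreover, $EY_T\le2z^\top\hat P_T^{-1}(c-Pu)+C\Lambda\sigma^2$. By (6),

$$\sum_T\bar A_T^{q-1}\le e\psi^{q-1}+e^q(\psi/e)^{q-1}=2e\psi^{q-1}.$$

Summing the binomial expansions of $E(A_T+Y_T)^q$ and using $q\le\Lambda$ gives

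$$E\,\psi_b(z+\xi)^q\le\psi^q+q\psi^{q-1}\big\{\nabla\psi_b(z)^\top(c-Pu)+C\Lambda\sigma^2\big\}.$$

Concavity of the $q$th root completes the proof. ∎

**Lemma 4.** If $n\ge\Lambda$, then with probability at least $1-2\cdot3^{-q}$ the output of Algorithm 1 satisfies

$$\|u_\alpha\|_P^2+\frac n\Lambda\max_T|Pu_\alpha-e_\alpha|^2_{P,T}\le C\,(\Omega_x)_{\alpha\alpha}.$$

*Proof.* Put $c=e_\alpha$, $\omega=c^\top\Omega_xc$, $L=C_1\Lambda$ and $h_t=\|u^{(t)}\|_P^2$. Then $\max_T|c|_T^2\le2\omega$ and $c^\top u^{(t)}\le(\omega+h_t)/2$. By (6),

$$C_1\Lambda^2h_t\le\psi_b(G_{t-1}). \tag{7}$$

By (7) and the choice of $b$, Lemma 3 applies conditionally on the past with $\sigma^2=\max\{h_t,\max_T|c|_T^2\}$. Since $\nabla\psi_b(G_{t-1})=8Lu^{(t)}$, the conditional $L^q$ norm of $\psi_b(G_t)$ is at most

$$\psi_b(G_{t-1})+8L(c^\top u^{(t)}-h_t)+L(h_t+2\omega)\le\psi_b(G_{t-1})+6L\omega-3Lh_t .$$

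Define

$$Z_t=\psi_b(G_t)+3L\sum_{j\le t}h_j+6L\omega(n-t).$$

The last two terms are nonnegative and are determined before $x_t$ is seen. By the conditional Minkowski inequality, $Z_t^q$ is a supermartingale. Also $Z_0\le8Ln\omega$, because $\Lambda\le n$. By the maximal inequality, with probability at least $1-3^{-q}$,

$$\max_tZ_t\le\bar Z:=24Ln\omega. \tag{8}$$

On this event $\sum_th_t\le8n\omega$, so $\|u_\alpha\|_P^2\le8\omega$ by convexity.

To pass to the population residual, let $I_t$ be the indicator that $C_1\Lambda^2h_t\le\bar Z$ and $\sum_{j\le t}h_j\le8n\omega$. It is determined before $x_t$ is seen. Put

$$M_t=\sum_{j\le t}I_j(P-x_jx_j^\top)u^{(j)},\qquad Z_t'=\psi_{2\bar Z}(M_t)+2L\Big(8n\omega-\sum_{j\le t}I_jh_j\Big).$$

The term in parentheses is nonnegative. Apply Lemma 3 with $u=I_tu^{(t)}$, with $Pu$ in place of $c$, and with $\sigma^2=2I_th_t$. The linear term vanishes, so $(Z_t')^q$ is also a supermartingale. Since $Z_0'\le3\bar Z$, we have $Z_n'\le9\bar Z$ with probability at least $1-3^{-q}$.

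On the event (8), every $I_t$ equals one by (7), and so $n(c-Pu_\alpha)=G_n-M_n$. On both events, therefore, $n|c-Pu_\alpha|_T\le4\sqrt{\bar Z}$ for all $T$. Finally, $|\cdot|^2_{P,T}\le\frac32|\cdot|_T^2$. ∎

*Proof of Theorem 1.* We write the proof so that it also serves for Theorem 2. In both versions $r\le4N$ and $\Lambda+N(m+\ln p)\le Cn\zeta_n$. Beyond this, the choice of version enters only through (9) and (15).

The first of these is

$$|z|^2_{P,B}\le C\zeta_n\,\frac n\Lambda\max_T|z|^2_{P,T}\qquad\text{for all }z\text{ and }|B|\le4N. \tag{9}$$

It holds in the exhaustive version because every such $B$ is contained in some $T$.

*Step 1: a comparison vector.* Let $U_\alpha$ consist of $U$ and the node of $\alpha$. Let $v_\alpha^*=u_\alpha+\delta^*$, where $\delta^*$ is the unique vector supported on $U_\alpha$ for which $w_\alpha^*=Qv_\alpha^*-e_\alpha$ vanishes on $U_\alpha$. The vector $v_\alpha^*$ does not depend on the $y$ sample. Set

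$$\omega_\alpha=\|u_\alpha\|_P^2+\|v^*_\alpha\|_Q^2+\frac n\Lambda\max_T|z_\alpha|^2_{P,T}.$$

Let $U_\alpha\subseteq B$ with $|B|\le4N$. Apply Lemma 1 to $B$ and to $U_\alpha$, and subtract. With (9), this gives

$$|w_\alpha^*|^2_{Q,B}=|z_\alpha|^2_{P,B}-|z_\alpha|^2_{P,U_\alpha}\le|z_\alpha|^2_{P,B}\le C\zeta_n\omega_\alpha. \tag{10}$$

Lemma 1 with $c=c'=0$ gives

$$\|v_\alpha^*\|_Q^2=|e_\alpha|^2_{Q,U_\alpha}+\|u_\alpha\|_P^2-|Pu_\alpha|^2_{P,U_\alpha}.$$

Therefore

$$1/Q_{\alpha\alpha}\le\|v_\alpha^*\|_Q^2\le(\Omega_y)_{\alpha\alpha}+\|u_\alpha\|_P^2. \tag{11}$$

*Step 2: a good event.* If $C_0$ is large, then with probability at least $1-d^{-\tau}/2$ the following hold for all $\alpha,\beta,T$ and all $|B|\le4N$:

$$\tfrac12P_B\preceq\hat P_B\preceq\tfrac32P_B,\qquad\tfrac12Q_B\preceq\hat Q_B\preceq\tfrac32Q_B, \tag{12}$$

$$|(\hat Q-Q)v_\alpha^*|^2_{Q,B}\le C\zeta_n\|v_\alpha^*\|_Q^2,\qquad|(\tilde P-P)u_\alpha|^2_{P,T}\le\frac{C\Lambda}n\|u_\alpha\|_P^2, \tag{13}$$

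$$|u_\alpha^\top(\tilde P-P)u_\beta|\le C\sqrt{\frac{\ln d}n}\,\|u_\alpha\|_P\|u_\beta\|_P,\quad\text{and likewise for }v,\tilde Q,Q. \tag{14}$$

Each follows from Lemma 2 and a union bound. For (12), use the coordinate subspaces of the at most $p^{4N}$ maximal sets $B$. For (13), adjoin $v_\alpha^*$ to the coordinate subspace of $B$, or $u_\alpha$ to that of $T$. For (14), use the span of the two vectors. In each case the subspace is independent of the sample covariance concerned.

Conditionally on a $\hat P$ satisfying (12), Lemma 4 fails for some $\alpha$ with probability at most $2d\,3^{-q}\le d^{-\tau}/2$. We work on the intersection of these events. Lemma 4 and (11) then give $\omega_\alpha\le C\bar\Omega_{\alpha\alpha}$.

*Step 3: the correction.* Fix $\alpha$ and define

$$\nu=\max_{B\supseteq U_\alpha,\ |B|\le4N}|\hat Qv_\alpha^*-e_\alpha|_{\hat Q,B},\qquad\mathcal R(D)=F(D)-f(\delta^*).$$

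By (10), (12) and (13), $\nu^2\le C\zeta_n\omega_\alpha$. The second fact that depends on the version is

$$\mathcal R(D_\alpha)\le\nu^2+\frac N{n\hat Q_{\alpha\alpha}}. \tag{15}$$

It holds in the exhaustive version because $|U_\alpha|\le N$, so that $\mathcal R(D_\alpha)\le0$.

For any $D$ with $|D\cup U_\alpha|\le4N$, put $h=\delta_D-\delta^*$. Then

$$\mathcal R(D)=\|h\|^2_{\hat Q}+2h^\top(\hat Qv_\alpha^*-e_\alpha)\ge\|h\|^2_{\hat Q}-2\nu\|h\|_{\hat Q},$$

and hence

$$\|\delta_D-\delta^*\|^2_{\hat Q}\le2\mathcal R(D)+4\nu^2. \tag{16}$$

Combining (11), (12), (15) and (16) gives

$$\|v_\alpha-v_\alpha^*\|_Q^2\le C\zeta_n\omega_\alpha. \tag{17}$$

Together with (10), this yields $|w_\alpha|^2_{Q,B}\le C\zeta_n\omega_\alpha$ whenever $B\supseteq U_\alpha$ and $|B|\le4N$. It also yields $\|v_\alpha\|_Q^2\le C\omega_\alpha$.

*Step 4: the error.* The set $B=U_\alpha\cup U_\beta\cup D_\alpha\cup D_\beta$ has at most $4N$ nodes. Identity (2), Cauchy–Schwarz and (14) give

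$$|\hat\Delta_{\alpha\beta}-\Delta_{\alpha\beta}|\le C\Big(\zeta_n+\sqrt{\frac{\ln d}n}\Big)\sqrt{\omega_\alpha\omega_\beta}.$$

By (12)–(14), (17) and the triangle inequality,

$$\hat\omega_\alpha\le C\omega_\alpha,\qquad\omega_\alpha\le C\hat\omega_\alpha+C\zeta_n\omega_\alpha.$$

For large $C_0$ the last term can be absorbed into the left side. This proves (i).

Part (ii) follows from (i) and the selection rule. An edge with $\kappa_{ij}>2C_0\varepsilon_n$ has an entry with $|\Delta_{\alpha\beta}|>2\varepsilon_n\sqrt{\hat\omega_\alpha\hat\omega_\beta}$, so it is selected. This proves (iii). ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

**Lemma 5.** Suppose that $H_B\succ0$ satisfies (3) with constants $r,K$, and let $D\subseteq B$.

(i) If $z$ vanishes on $D$, then
$$|z|^2_{H,B}\le Km\,|B\setminus D|\max_{T\subseteq B,\ |T|\le r}|z|^2_{H,D\cup T}.$$

(ii) Let $B=D\cup A$, where $A\neq\emptyset$ and $|D|\ge6rKm|A|$. Let $\delta$ and $\delta^*$ be supported on $D$ and $A$, respectively. Then some $i\in D$ satisfies
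$$\delta_i^\top\big[(H_D^{-1})^{(ii)}\big]^{-1}\delta_i\le\frac{4rK}{|D|}\|\delta-\delta^*\|_H^2,$$
where $\delta_i$ is the part of $\delta$ at node $i$.

*Proof.* (i) Let $R=B\setminus D$, and let $S$ be the Schur complement of $H_D$ in $H_B$. For $T\subseteq R$ we have $|z|_{H,D\cup T}=|z|_{S,T}$. Restricting (3) to $R$ gives

$$S^{-1}\preceq\sum_la_la_l^\top\preceq KS^{-1},$$

where each $a_l$ is now supported on a set $T_l\subseteq R$ of at most $r$ nodes. Hence

$$|z|^2_{H,B}\le\sum_l(a_l^\top z)^2\le\sum_l\|a_l\|_S^2\,|z|^2_{S,T_l}.$$

Finally, $\sum_l\|a_l\|_S^2=\operatorname{tr}\big(S\sum_la_la_l^\top\big)\le Km|R|$.

(ii) Let $\Theta=H_B^{-1}$ and $\Theta'=H_D^{-1}$, and let $W$ be the block diagonal part of $\Theta$. By Cauchy–Schwarz, $a_la_l^\top$ is at most $r$ times its own block diagonal part. Thus (3) implies $\Theta\preceq rKW$.

By (1), $0\preceq\Theta-\Theta'\preceq\Theta$, and this difference has rank at most $m|A|$. Consequently

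$$\operatorname{tr}\big(W^{-1}(\Theta-\Theta')\big)\le rKm|A|.$$

At most $2rKm|A|$ nodes contribute more than $1/2$ to this trace. So at least $|D|/2$ nodes $i\in D\setminus A$ satisfy $\Theta'^{(ii)}\succeq\frac12\Theta^{(ii)}$.

On these nodes $\delta$ agrees with $h=\delta-\delta^*$. The sum of $\delta_i^\top[\Theta'^{(ii)}]^{-1}\delta_i$ over them is therefore at most $2h^\top W^{-1}h\le2rK\|h\|_H^2$. Take the smallest term. ∎

*Proof of Theorem 2.* We must verify (9) and (15), and bound $J$.

Lemma 5(i) with $H=P$ and $D=\emptyset$ gives $|z|^2_{P,B}\le4KmN\max_T|z|^2_{P,T}$ for $|B|\le4N$. Since $KmN\Lambda\le Cn\zeta_n$, this proves (9).

By (12), $\hat Q_B$ satisfies (3) with constants $r,3K$ whenever $|B|\le4N$. Put $\mu=3Km(k+1)$, so that $N\ge144r^2K\mu$.

The residual $\hat w=\hat Q(u_\alpha+\delta_D)-e_\alpha$ vanishes on $D$, and $F(D)-F(B)=|\hat w|^2_{\hat Q,B}$ for $B\supseteq D$. Also $F(D\cup U_\alpha)\le f(\delta^*)$. Lemma 5(i) with $B=D\cup U_\alpha$ therefore gives

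$$F(D)-\min_TF(D\cup T)\ge\mathcal R(D)/\mu. \tag{18}$$

Consider a round that starts with $\mathcal R(D)>\nu^2$. By (18), the addition step lowers $F$ by at least $\mathcal R(D)/\mu$. Deleting node $i$ from $D'$ raises $F$ by

$$\delta_i^\top\big[(\hat Q_{D'}^{-1})^{(ii)}\big]^{-1}\delta_i,\qquad\text{where }\delta=\delta_{D'}.$$

Apply Lemma 5(ii) with $A=U_\alpha$, and then (16). As long as $|D'|>N$ and $\mathcal R(D')\le\mathcal R(D)$, the cheapest deletion costs at most

$$\frac{12rK}N\cdot6\,\mathcal R(D)\le\frac{\mathcal R(D)}{2r\mu}.$$

There are at most $r$ deletions. By induction $\mathcal R(D')\le\mathcal R(D)$ holds throughout, and the round ends with

$$\mathcal R(D')\le\Big(1-\frac1{2\mu}\Big)\mathcal R(D).$$

The value of $\mathcal R$ never increases from one round to the next, and $\mathcal R(\emptyset)\le\mu g_0$ by (18). Since $N\ge2\mu$,

$$\mathcal R(D_\alpha)\le\max\{\nu^2,\ \mu g_0e^{-J/(2\mu)}\}\le\max\Big\{\nu^2,\ \frac{\mu}{n\hat Q_{\alpha\alpha}}\Big\}.$$

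This proves (15).

Finally, $\hat Qu_\alpha-e_\alpha=(\hat Qv_\alpha^*-e_\alpha)-\hat Q\delta^*$, so

$$g_0\le2\nu^2+2\|\delta^*\|^2_{\hat Q}\le C(\omega_\alpha+\|u_\alpha\|_Q^2)\le C\chi\omega_\alpha.$$

Since $\hat Q_{\alpha\alpha}\omega_\alpha\le C\chi$, we obtain $J\le CN\ln(n\chi)$. ∎

*Proof of Proposition 1.* (a) If $\phi I\preceq\Sigma\preceq K\phi I$, use the coordinate vectors of $B$, multiplied by $\phi^{-1/2}$.

(b) A block diagonally dominant matrix is the sum of a positive semidefinite block diagonal matrix and the positive semidefinite two-node matrices

$$\begin{pmatrix}\|\Omega^{(ij)}\|I&\Omega^{(ij)}\\\Omega^{(ji)}&\|\Omega^{(ij)}\|I\end{pmatrix},\qquad i<j.$$

So it suffices to show that Schur complements preserve block diagonal dominance. This is known [25], and we recall the argument.

Eliminate a node $o$, and put $w_i=\|\Omega^{(io)}\|$ and $w=\sum_{i\ne o}w_i$. The case $w=0$ is trivial. Otherwise, diagonal block $i$ decreases by at most $(w_i^2/w)I$. The sum of the remaining off-diagonal norms in row $i$ increases by at most $w_i(w-w_i)/w$. These amounts total $w_i$, which is the term removed from that row.

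(d) Transformations within nodes preserve supports, and marginalization only restricts the range of $B$ in (3). For the last claim, keep the same $a_l$ and use $(\Sigma'_B)^{-1}\preceq\Sigma_B^{-1}\preceq K'(\Sigma'_B)^{-1}$.

(c) Scale $\Omega$ to unit diagonal, and let $A$ be the entrywise absolute value of $I-\Omega$. The vector $g=(I-A)^{-1}\mathbf 1$ is positive and satisfies $Ag\le g$. Hence $\operatorname{diag}(g)\,\Omega\operatorname{diag}(g)$ is diagonally dominant. Apply (b) and (d), with each variable treated as a node.

For an attractive model, $A=I-\Omega$. By the Perron–Frobenius theorem its spectral radius is its largest eigenvalue, which is below one.

(e) Restrict $g$ to $B$. Put $M=\sum_la_la_l^\top$ and $c_l=a_l^\top g$. The Sherman–Morrison formula and Lagrange's identity give

$$(M^{-1}+gg^\top)^{-1}=\frac{M+\sum_{j<l}(c_la_j-c_ja_l)(c_la_j-c_ja_l)^\top}{1+\sum_lc_l^2}.$$

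Every vector on the right is supported on at most $2r$ nodes. Since $\Sigma_B/K\preceq M^{-1}\preceq\Sigma_B$, the left side lies between $(\Sigma_B+gg^\top)^{-1}$ and $K$ times that matrix. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* It suffices to treat $m=1$, since further attributes can be independent standard Gaussians in both populations. For $h\in\{1,k-2\}$, set

$$\theta=\min\Big\{\frac{\gamma\ln p}n,\frac1{2h}\Big\},\qquad g=\frac{e_1+e_2}2,\qquad\Omega_x=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}\oplus\theta I_{p-2}.$$

Let $\mathcal F$ consist of the matrices

$$\Omega_S=\Omega_x+\theta\sum_{i\in S}\big[(e_i-g)(e_i-g)^\top-e_ie_i^\top\big],\qquad S\subseteq\{3,\dots,p\},\quad|S|=h.$$

The matrix $\Omega_S$ is the precision matrix of the vector obtained from $x$ by adding $g^\top x$ to each coordinate in $S$. Its off-diagonal entries are nonpositive, and its row sums belong to $\{0,\theta,1\}$. So it is a grounded Laplacian. The change touches $h+2\le k$ nodes.

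For $i\in S$ we have

$$\Delta_{12}=h\theta/4,\qquad\Delta_{1i}=-\theta/2,\qquad\bar\Omega_{11}=\bar\Omega_{22}\le5,\qquad\bar\Omega_{ii}=2\theta.$$

Thus $\kappa_{12}\ge h\theta/20$ and $\kappa_{1i}\ge\sqrt\theta/7$. The better of the two choices of $h$ gives (i).

Under the null hypothesis, $g^\top y\sim N(0,1/2)$. The likelihood ratio of one observation is

$$L_S=\exp\Big(\theta\sum_{i\in S}\big[y_i\,g^\top y-(g^\top y)^2/2\big]\Big).$$

Let $j=|S\cap S'|$. Conditioning on $g^\top y$ and using $j\theta\le1/2$ gives

$$E[L_SL_{S'}]=E\exp\big(j\theta(g^\top y)^2\big)=(1-j\theta)^{-1/2}\le e^{j\theta}.$$

Take $S,S'$ independent and uniform. Then $E\binom jl\le\binom hl\big(h/(p-2)\big)^l$. The second moment of the mixture likelihood ratio for $n$ observations is therefore at most

$$E\,p^{\gamma j}\le\Big(1+\frac{hp^\gamma}{p-2}\Big)^h\le\exp\Big(\frac{p^{1-\gamma}}{p-2}\Big),$$

which tends to one as $p\to\infty$. For large $p$, the total variation distance between the null and the mixture is at most $1/4$. This proves (ii).

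A graph estimator yields a test by rejecting when its output is nonempty. An entrywise estimator yields one by rejecting when, for some $\alpha,\beta$,

$$|\hat\Delta_{\alpha\beta}|>\kappa_n\sqrt{(\Omega_x)_{\alpha\alpha}(\Omega_x)_{\beta\beta}}.$$

This test is correct whenever the stated accuracy holds, because $\bar\Omega_{\alpha\alpha}\ge2(\Omega_x)_{\alpha\alpha}$, with equality under the null. In either case, success probability $2/3$ would contradict (ii). ∎

*Proof of Proposition 2.* Direct calculation gives

$$\Omega_x=I-\frac{\theta\,\mathbf 1\mathbf 1^\top}{1+p\theta},\qquad Q=P-\frac{gg^\top}3,$$

and the first claims follow. Couple all values of $\theta$ by writing

$$x_t=\sqrt\theta\,f_t\mathbf 1+\xi_t,\qquad y_t=\sqrt\theta\,f_t'\mathbf 1+\xi_t'.$$

Here $f_t,f_t'\sim N(0,1)$, $\xi_t\sim N(0,I)$ and $\xi_t'\sim N(0,I-gg^\top/3)$ are independent. We show that, almost surely, no stationary point with the right signs exists for large $\theta$. The bounds below may depend on these random variables, but not on $\lambda$.

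Let $Z$ be such a point, and put $G=\hat\Sigma_xZ\hat\Sigma_y-\hat\Sigma_x+\hat\Sigma_y$. Stationarity gives $|G_{ij}|\le\lambda$ for all $i,j$. It also gives

$$G_{ij}=-\rho_\lambda'(|Z_{ij}|)\,g_ig_j\qquad\text{for }i,j\in U=\{1,2\}.$$

Choose a unit vector $a$, depending only on the $f_t$ and $\xi_t$, that is orthogonal to the four vectors

$$\mathbf 1,\qquad\sum_tf_t\xi_t,\qquad\sum_t\xi_{t1}\xi_t,\qquad\sum_t\xi_{t2}\xi_t.$$

Then $a$ is orthogonal to the first two columns of $\hat\Sigma_x$ for every $\theta$. Hence

$$a^\top Ge_1=a^\top\hat\Sigma_ye_1=\frac{\sqrt\theta}{n_y}\sum_tf_t'\,a^\top\xi_t'+O(1).$$

The sum is almost surely nonzero, so $\lambda$ must tend to infinity with $\theta$.

On the other hand,

$$Z_U=(\hat\Sigma_y)_U^{-1}-(\hat\Sigma_x)_U^{-1}+(\hat\Sigma_x)_U^{-1}G_U(\hat\Sigma_y)_U^{-1}.$$

Inverting the $2\times2$ Gram matrices in the basis $(e_1,g)$ shows that $(\hat\Sigma_x)_U^{-1}\to\sigma_xgg^\top$ and $(\hat\Sigma_y)_U^{-1}\to\sigma_ygg^\top$. Here $0<\sigma_x,\sigma_y<\infty$ almost surely, since $n_x,n_y\ge2$.

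Let $\|G_U\|_1$ be the sum of the absolute values of the entries of $G_U$. The sign conditions give $g^\top Gg=-\|G_U\|_1$, so

$$0<Z_{11}=O(1)-\big(\sigma_x\sigma_y+o(1)\big)\|G_U\|_1.$$

Thus both $\|G_U\|_1$ and $Z_{11}$ stay bounded. But for each of the three penalties, $\rho_\lambda'(u)\to\infty$ as $\lambda\to\infty$, uniformly for bounded $u>0$. This contradicts $|G_{11}|=\rho_\lambda'(Z_{11})$. ∎
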